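\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathpazo}

\theoremstyle{plain}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}

\newcommand{\wt}{\operatorname{wt}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Prod}{\mathit{Prod}}
\newcommand{\Coh}{\mathit{Coh}}

\title{\bf Monotonicity of cohesion and productivity in an organisational structure with circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The working teams of an organisation can be modelled as the trees of a random rooted spanning forest of a weighted digraph. Each agent either reports to a supervisor or, with a weight that we call its autonomy, heads a team. We prove that on every finite weighted digraph, circuits allowed, raising the autonomy of any agent never increases the probability that every coalition in a prescribed family stays together. The case of one pair of agents and a common autonomy solves the main open problem of Avena, Driessen and Koperberg on loop-erased partitions of directed graphs. We then show that productivity, in the sense of Flores, Molina and Tejada, is non-increasing in an agent's autonomy for every convex game with non-negative third differences, and for every convex game if that agent lies on all circuits. Under the same assumptions, the Average Forest leadership measure of the sole head of an organisation cannot rise when its direct link to that agent is weakened or removed, provided the head still reaches everyone. Both conclusions about games can fail under superadditivity alone, and the random partitions admit no monotone coupling in general.

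\smallskip
\noindent{\bf Keywords:} TU game, random spanning forest, Average Forest measure, loop-erased partitioning, Rayleigh monotonicity

\smallskip
\noindent{\bf JEL Classification Number:} C71

\noindent{\bf Mathematics Subject Classification 2020:} 91A12, 91A43, 05C05, 60C05
\end{abstract}

\section{Introduction and Motivation}

A basic decision in the design of an organisation is how much independence to grant to its members. An employee who is allowed to run a separate unit takes some colleagues along, and people who would have worked together may end up apart. When their skills are complementary, one expects output to fall. This paper asks whether that expectation is correct for an arbitrary pattern of supervisory relationships.

Flores, Molina and Tejada (2025) give a framework in which the question can be posed. They describe the organisation by a digraph and the synergies by a cooperative game. The working teams are the trees of a uniformly chosen maximal spanning forest. Productivity is the expected total worth of the teams. The leadership of an agent, its \emph{Average Forest} (AF) \emph{measure}, is its expected marginal contribution in the sense of Demange (2004) and Herings, van der Laan and Talman (2008). They study how leadership reacts to the deletion of an arc, under the standing assumption that the digraph has no circuits.

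Circuits appear as soon as two colleagues are each qualified to supervise the other, and they change the problem. Without circuits, agents choose their supervisors independently, and releasing an agent simply cuts one arc of the forest. With circuits, the choices are conditioned on being compatible. Releasing one agent then changes the choices of the others, and it can bring together people who were apart. On a circuit of three agents, this second effect already dominates for a superadditive game (Example~\ref{ex:fail}).

We allow any finite weighted digraph, and give each agent an \emph{autonomy}, which is the weight of its being a root. Our main result, Theorem~\ref{th:coh}, says that the probability that every coalition of a given family stays together is non-increasing in the autonomy of every agent. Theorem~\ref{th:prod} proves the corresponding statement for productivity when the game is convex and has non-negative third differences. Convexity alone is enough when the agent concerned lies on every circuit; whether it is always enough is left open. Theorem~\ref{th:arcs} translates these results into the effect of deleting reporting relationships on productivity and on the leadership of a sole head.

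The same random forests have been studied in probability (Wilson, 1996; Avena and Gaudilli\`ere, 2018). When all autonomies equal a number $q$, the partition into teams is known as the \emph{loop-erased partitioning}. Avena, Driessen and Koperberg (2024) prove that the probability that it separates two given vertices is non-decreasing in $q$ on undirected graphs and on weighted directed trees. They single out the case of general digraphs as their main open problem (Remark~1 of the arXiv version). Theorem~\ref{th:coh} solves it, and covers any number of coalitions and a separate parameter at each vertex. For symmetric weights, the monotonicity of cohesion and productivity already follows from the negative association of spanning trees (Feder and Mihail, 1992), and on the complete graph Le Jan (2025) gives an explicit monotone coupling. Those arguments give stochastic monotonicity of the whole partition, which Example~\ref{ex:fail} shows to be false for digraphs.

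Our method is to lower one autonomy, past zero if necessary, until the total weight of the forests vanishes. The sign of the derivative we want can be read at that point. There the sum over forests becomes a sum over configurations in which every agent has a supervisor, and the inequality of arithmetic and geometric means applies on each circuit. Expansions over such cycle-rooted configurations are classical for Laplacian determinants (Forman, 1993; Kenyon, 2011), and the change of weights behind ours is Doob's transform, which Rey (2024) applies to rooted forests. To our knowledge, the positivity that they yield for connection events and for games is new.

The rest of the paper has five sections. Section 2 fixes the notation for games and forests. Section 3 defines the model and proves the monotonicity of cohesion. Section 4 deals with productivity, Section 5 with the deletion of arcs, and Section 6 states what remains open.

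\section{Preliminaries}

\subsection{Transferable utility games}

Let $N$ be a finite set of agents. A \emph{TU game} is a function $v\colon 2^N\to\mathbb R$ with $v(\emptyset)=0$. For pairwise disjoint coalitions $X,Y,I$, the \emph{synergy} between $X$ and $Y$ in the presence of $I$ is
$$
\Delta(X,Y\mid I)=v(I\cup X\cup Y)-v(I\cup X)-v(I\cup Y)+v(I).
$$
It is symmetric in $X$ and $Y$, and for pairwise disjoint $X,X',Y,I$ it satisfies
\begin{equation}\label{eq:chain}
\Delta(X\cup X',Y\mid I)=\Delta(X,Y\mid I)+\Delta(X',Y\mid I\cup X).
\end{equation}
The \emph{unanimity game} $u_S$, for $S\neq\emptyset$, equals $1$ on the coalitions containing $S$ and $0$ on the others. We use four classes of games, each contained in the previous one.

\begin{itemize}
\item $v$ is \emph{superadditive} if $\Delta(X,Y\mid\emptyset)\ge0$ for all disjoint $X,Y$.
\item $v$ is \emph{convex} if all its synergies are non-negative.
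\item $v$ is \emph{$3$-monotone} if it is convex and $\Delta(X,Y\mid I)$ is non-decreasing in $I$, that is, if its second and third differences are non-negative (compare Chateauneuf and Jaffray, 1989).
\item $v$ is \emph{totally positive} if it is a non-negative combination of unanimity games.
\end{itemize}
By \eqref{eq:chain}, the synergies of a $3$-monotone game are non-decreasing in all three arguments. For instance, $v(S)=(\sum_{i\in S}a_i)^\gamma$ is $3$-monotone for all abilities $a_i\ge0$ and every real $\gamma\ge2$.

\subsection{Graphs}

A \emph{weighted digraph} $\Gamma$ on $N$ is a family of numbers $w_{ij}\ge0$ with $w_{ii}=0$. Its \emph{arcs} are the pairs $(i,j)$ with $w_{ij}>0$, and such an arc means that $i$ may supervise $j$. A \emph{source} is an agent with no incoming arc. We write a \emph{circuit} as $C=(c_1,\dots,c_\ell)$, up to rotation, where $\ell\ge2$, the agents are distinct, and $c_{i+1}$ supervises $c_i$, with indices modulo $\ell$. Its weight is $w(C)=\prod_i w_{c_{i+1}c_i}$, and $C$ also denotes its set of agents.

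A \emph{forest} $F$ consists of a set $R(F)\subseteq N$ of \emph{roots} and a supervisor $p(x)\neq x$ for each $x\notin R(F)$, chosen so that no circuit is formed. The \emph{reporting line} $x,p(x),p(p(x)),\dots$ of any agent ends at a root. A \emph{team} is the set of agents whose reporting lines end at a given root. Let $\bar S^F(x)$ be the set of agents whose reporting line contains $x$. The \emph{marginal contribution} of $x$ and the \emph{output} of $F$ are
$$
m_x(F)=v(\bar S^F(x))-\sum_{y:\,p(y)=x}v(\bar S^F(y)),
\qquad
\Phi(F)=\sum_{K\text{ team of }F}v(K).
$$
By telescoping, $\Phi(F)=\sum_{x\in N}m_x(F)$.

For any $q\in\mathbb R^N$, of any signs, and any real function $f$ on forests, put
$$
\wt_q(F)=\prod_{x\notin R(F)}w_{p(x)x}\prod_{x\in R(F)}q_x,
\qquad
Z_q[f]=\sum_F\wt_q(F)f(F),\qquad Z_q=Z_q[1].
$$
The sum runs over all forests on $N$; those that use a pair which is not an arc have weight zero. Let $L$ be the matrix defined by $(Lh)(x)=\sum_y w_{yx}\,(h(x)-h(y))$. The only external result that our proofs need is the matrix-tree theorem for digraphs (see Chaiken, 1982), in the form
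\begin{equation}\label{eq:mtt}
Z_q=\det(L+\diag q)\qquad\text{for all }q\in\mathbb R^N.
\end{equation}

\section{Measuring cohesion in an organisational situation with circuits}

We call $q_x$ the \emph{autonomy} of $x$. A vector $q$ is \emph{admissible} if $q\ge0$ and $Z_q>0$. In that case every $q'\ge q$ is admissible too, and $\mathbb E_q[f]=Z_q[f]/Z_q$ is the expectation for a probability $\mathbb P_q$ on forests.

\begin{definition}
Let $q$ be admissible. The \emph{cohesion} of a family $\mathcal S$ of non-empty coalitions is
$$
\Coh_q(\mathcal S)=\mathbb P_q(\text{every }S\in\mathcal S\text{ is contained in a team}).
$$
Different coalitions may lie in different teams. Given a game $v$, the \emph{productivity} is $\Prod_q(v)=\mathbb E_q[\Phi]$, and the \emph{AF measure} of agent $x$ is $\mathbb E_q[m_x]$.
\end{definition}

If $\Gamma$ has unit weights and no circuits, and $q$ is the indicator of the sources, these are the productivity and the AF measure of Flores et al.\ (2025). The following example shows what can go wrong when there is a circuit.

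\begin{example}\label{ex:fail}
Let $N=\{1,2,3\}$, with arcs $(2,1)$, $(3,2)$, $(1,3)$ of weight $1$, and let $q=(t,1,1)$. Put $v(S)=1$ if $S$ contains agent $3$ and at least one of the agents $1,2$, and $v(S)=0$ otherwise. This game is superadditive but not convex. There are three forests in which $1$ reports to $2$, with total output $2$. There are four in which $1$ is a root, with total output $3$. Hence
$$
\Prod_q(v)=\frac{2+3t}{3+4t},
$$
which is strictly increasing in $t$.

Here productivity is the probability that $3$ shares a team with $1$ or with $2$, an event that is preserved when teams merge. So the partitions cannot be coupled in such a way that more autonomy gives a finer partition. This remains true with a common autonomy $t>0$. Add two sources $4,5$ with arcs $(4,2)$ and $(5,3)$, and give weight $M$ to every arc except $(2,1)$. As $M\to\infty$, the probability of the same event tends to $(2+3t)/(3+4t)$.
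\end{example}

\subsection{Balanced autonomies: definition and properties}

\begin{definition}
A vector $q^*\in\mathbb R^N$ is \emph{balanced by} a function $h\colon N\to(0,\infty)$ if $(L+\diag q^*)h=0$, that is, if
\begin{equation}\label{eq:bal}
q^*_x=\sum_y w_{yx}\Bigl(\frac{h(y)}{h(x)}-1\Bigr)\qquad\text{for all }x\in N.
\end{equation}
\end{definition}

A balanced vector is never admissible, since $Z_{q^*}=0$ by \eqref{eq:mtt}. Nevertheless, such vectors determine how expectations vary.

\begin{lemma}\label{lem:red}
Fix $j\in N$. Suppose that $q_x>0$ for all $x$ and that $w_{jx}>0$ for all $x\ne j$. Then there is $\lambda>0$ such that $q^*=q-\lambda e_j$ is balanced by a function $h$ with $h(j)=1$, and for every function $f$ on forests
\begin{equation}\label{eq:der}
\frac{\partial}{\partial q_j}\,\mathbb E_q[f]=-\frac{Z_{q^*}[f]}{\lambda Z_q}.
\end{equation}
Here $e_j$ is the $j$th unit vector.
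\end{lemma}

\begin{proof}
Both $Z_q$ and $Z_q[f]$ are affine in $q_j$; let $z$ and $z_f$ be their slopes. The forest with no arcs shows that $Z_q>0$ and $z>0$. Put $\lambda=Z_q/z$. Then
$$
\frac{\partial}{\partial q_j}\,\mathbb E_q[f]=\frac{z_fZ_q-zZ_q[f]}{Z_q^2}
=-\frac{Z_q[f]-\lambda z_f}{\lambda Z_q},
$$
which is \eqref{eq:der}.

By \eqref{eq:mtt}, the matrix $L+\diag q$ is invertible and its $(j,j)$ cofactor is $z$. Thus $h=\lambda(L+\diag q)^{-1}e_j$ satisfies $h(j)=1$, and so $(L+\diag q^*)h=0$. Suppose that the minimum of $h$ is attained at $x$ and that $h(x)\le0$. Then $x\ne j$, and
$$
0=q_xh(x)+\sum_y w_{yx}(h(x)-h(y))\le w_{jx}(h(x)-1)<0.
$$
This contradiction shows that $h>0$.
\end{proof}

\begin{remark}\label{rem:red}
To prove $\mathbb E_q[f]\ge\mathbb E_{q'}[f]$ for admissible $q\le q'$, we may change one coordinate $j$ at a time. We may also add $\varepsilon>0$ to all the autonomies and to the weights $w_{jx}$, $x\ne j$, and let $\varepsilon\to0$ at the end. It is therefore enough to show that $Z_{q^*}[f]\ge0$ in the setting of Lemma~\ref{lem:red}. Note that every circuit created by this perturbation contains $j$.
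\end{remark}

A \emph{chart} is a map $p\colon N\to N$ without fixed points: every agent has a supervisor. Its weight is $w(p)=\prod_x w_{p(x)x}$. Each connected component of a chart contains exactly one circuit. If $D\subseteq N$ meets every circuit of $p$, we write $p-D$ for the forest obtained by turning the agents of $D$ into roots. Given $p$ and $h>0$, put
$$
\rho_x=\frac{h(p(x))}{h(x)},\qquad \rho(B)=\prod_{x\in B}\rho_x,\qquad \sigma(D)=\prod_{x\in D}(\rho_x-1).
$$
For every $B\subseteq N$ and every circuit $C$ of $p$, we have
\begin{equation}\label{eq:rho}
\sum_{\emptyset\ne D\subseteq B}\sigma(D)=\rho(B)-1,\qquad\qquad \rho(C)=1.
\end{equation}

\begin{lemma}\label{lem:exp}
If $q^*$ is balanced by $h$, then for every function $f$ on forests
\begin{equation}\label{eq:exp}
Z_{q^*}[f]=\sum_{p}w(p)\sum_{D}\sigma(D)\,f(p-D),
\end{equation}
where $p$ runs over the charts and $D$ over the sets that meet every circuit of $p$.
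\end{lemma}

\begin{proof}
In $\wt_{q^*}(F)$, replace the factor of each root $x$ by the sum \eqref{eq:bal} and expand. A term of the expansion is a forest $F$ together with a choice of an agent $y\neq x$ for each root $x$. Setting $p(x)=y$ and $D=R(F)$ identifies these terms with the pairs $(p,D)$ in \eqref{eq:exp}. The weight of the term is $w(p)\sigma(D)$.
\end{proof}

\subsection{Monotonicity of cohesion}

\begin{theorem}\label{th:coh}
Let $\Gamma$ be any finite weighted digraph and let $\mathcal S$ be any family of non-empty coalitions. If $q\le q'$ are admissible, then
$$
\Coh_q(\mathcal S)\ge\Coh_{q'}(\mathcal S).
$$
\end{theorem}

\begin{proof}
Let $f$ be the indicator that every $S\in\mathcal S$ is contained in a team. By Remark~\ref{rem:red} and Lemma~\ref{lem:exp}, it suffices to show that the inner sum of \eqref{eq:exp} is non-negative for each chart $p$.

If some $S\in\mathcal S$ meets two components of $p$, that sum is zero. Otherwise it is a product over the components of $p$. Fix a component $K$ with circuit $C$. Call a set $D\subseteq K$ \emph{harmless} if it meets $C$ and turning its members into roots keeps together every $S\in\mathcal S$ contained in $K$. The factor of $K$ is the sum of $\sigma(D)$ over the harmless sets, which we now describe.

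Say that a subset of $K$ \emph{splits} $\mathcal S$ if some $S\in\mathcal S$ meets both it and its complement in $K$. An agent $x\in K\setminus C$ is \emph{free} if the set of agents whose reporting line contains $x$ does not split $\mathcal S$. Turning two distinct agents $x,y\in C$ into roots divides $K$ into two teams. Write $x\equiv y$ if these teams do not split $\mathcal S$, and also write $x\equiv x$. This is an equivalence relation on $C$. Indeed, three distinct agents of $C$ divide $K$ into three parts, and each pair of them separates one part from the other two. If two of the parts do not split $\mathcal S$, neither does the third.

We claim that a set $D\subseteq K$ meeting $C$ is harmless if and only if all the agents of $D\setminus C$ are free and $D\cap C$ lies in one equivalence class. The condition is necessary, because creating further roots can only divide the teams further. For the converse, assume the condition and let $a,b\in K$ belong to the same $S\in\mathcal S$. Let $x$ and $y$ be the first members of $D$ on the reporting lines of $a$ and $b$, respectively. We must show that $x=y$.
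\begin{itemize}
\item Suppose that $x\notin C$. As $x$ is free, it lies on the reporting line of $b$. So $y$ comes no later than $x$ on that line, and $y\notin C$. Then $y$ is free too, so it lies on the reporting line of $a$, where $x$ comes no later than $y$. Thus each of $x,y$ is on the reporting line of the other. Since they are not on the circuit, $x=y$. The case $y\notin C$ is symmetric.
\item Suppose that $x,y\in C$ and $x\ne y$. Turning only $x$ and $y$ into roots puts $a$ in the team of $x$ and $b$ in the team of $y$. This contradicts $x\equiv y$.
\end{itemize}

Let $U$ be the set of free agents and let $B_1,\dots,B_k$ be the equivalence classes. By the claim and \eqref{eq:rho}, the factor of $K$ equals
\begin{equation}\label{eq:factor}
\rho(U)\sum_{i=1}^k\bigl(\rho(B_i)-1\bigr).
\end{equation}
The numbers $\rho(B_i)$ are positive and their product is $\rho(C)=1$. By the inequality of arithmetic and geometric means, their sum is at least $k$. Hence \eqref{eq:factor} is non-negative.
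\end{proof}

Taking a single pair and equal autonomies, we obtain the statement asked for by Avena et al.\ (2024). Their arcs point towards the roots, which amounts to transposing $w$.

\begin{corollary}
On every finite weighted digraph, the probability that two given vertices lie in different blocks of the loop-erased partitioning of intensity $q>0$ is non-decreasing in $q$.
\end{corollary}

\begin{remark}
For $\mathcal S=\{\{a,b\}\}$ the derivative is a weighted sum of squares. A component that contains neither agent has one class and factor zero, so only connected charts contribute. In such a chart, let $a'$ and $b'$ be the first agents of the circuit on the reporting lines of $a$ and $b$. In the setting of Lemma~\ref{lem:red}, formulas \eqref{eq:der} and \eqref{eq:factor} give
$$
\frac{\partial}{\partial q_j}\,\mathbb P_q(a\text{ and }b\text{ are in different teams})
=\frac1{\lambda Z_q}\sum_{p\text{ connected}}w(p)\,\rho(U)\,\frac{(h(a')-h(b'))^2}{h(a')\,h(b')}.
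$$
\end{remark}

A product of indicators of the kind used in Theorem~\ref{th:coh} is again of that kind. The size of an agent's team and the output of a totally positive game are non-negative combinations of such indicators, and hence so are their powers. This proves the next result.

\begin{corollary}
On every finite weighted digraph and for every positive integer $k$, the $k$th moment of the size of a given agent's team is non-increasing in each coordinate of an admissible $q$. The same holds for $\mathbb E_q[\Phi^k]$ if $v$ is totally positive.
\end{corollary}

\section{Monotonicity of the productivity of an organisational situation}

When a game has negative coefficients in the unanimity basis, Theorem~\ref{th:coh} does not determine how productivity varies. We therefore express $Z_{q^*}[\Phi]$ directly in terms of synergies.

For a circuit $C=(c_1,\dots,c_\ell)$, let $\mathcal F_C$ be the set of forests in which all the agents of $C$ are roots. For $F\in\mathcal F_C$, let $\wt^C_q(F)$ be its weight with the factors $q_c$, $c\in C$, left out, and put
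$$
Z^C_q[g]=\sum_{F\in\mathcal F_C}\wt^C_q(F)\,g(F).
$$
Let $W_i$ be the team of $c_i$ in $F$. For distinct indices $a,b$ modulo $\ell$, define
$$
\Delta_{ba}(F)=\Delta(W_b,W_a\mid W_{b+1}\cup\dots\cup W_{a-1}),
$$
where the union is empty if $a=b+1$. Finally, let $\varphi(t)=t-1-\log t$, which is non-negative for $t>0$.

\begin{proposition}\label{prop:circ}
Let $v$ be any game and let $q^*$ be balanced by $h$. Then
\begin{equation}\label{eq:circ}
Z_{q^*}[\Phi]=\sum_{C}w(C)\,Z^C_{q^*}[A_C],
\qquad\text{where}\qquad
A_C(F)=\sum_{a\ne b}\Delta_{ba}(F)\,\varphi\Bigl(\frac{h(c_b)}{h(c_a)}\Bigr),
\end{equation}
and the first sum runs over the circuits of $\Gamma$.
\end{proposition}

\begin{proof}
Insert $\Phi=\sum_x m_x$ in \eqref{eq:exp}. Suppose that $x$ is on no circuit of $p$, and let $C$ be any circuit of $p$. Then $m_x(p-D)$ does not depend on $D\cap C$. Summing over the non-empty sets $D\cap C$ gives the factor $\rho(C)-1=0$. So only the agents on circuits contribute, and we group their terms by the circuit $C$ that contains them.

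Fix $C$. The restriction of $p$ to $N\setminus C$ and the set $D\setminus C$ determine a forest $F\in\mathcal F_C$ with roots $C\cup D$. Summing over the values of $p$ on $D\setminus C$ restores the factors $q^*_x$ of those roots, as in Lemma~\ref{lem:exp}. The contribution of $C$ is therefore
\begin{equation}\label{eq:inner}
w(C)\sum_{F\in\mathcal F_C}\wt^C_{q^*}(F)\sum_{\emptyset\ne D\subseteq C}\sigma(D)\sum_{a=1}^{\ell}m_{c_a}(F_D),
\end{equation}
where $F_D$ is obtained from $F$ by making each $c_i\notin D$ report to $c_{i+1}$.

Given $D$ and $a$, let $r\in\{0,\dots,\ell-1\}$ be the least integer with $c_{a-r-1}\in D$. In $F_D$, agent $c_a$ leads $W_a\cup W_{a-1}\cup\dots\cup W_{a-r}$. If $r\ge1$, it has one more immediate subordinate than in $F$, namely $c_{a-1}$, who leads $W_{a-1}\cup\dots\cup W_{a-r}$. By \eqref{eq:chain},
$$
m_{c_a}(F_D)-m_{c_a}(F)=\Delta(W_{a-1}\cup\dots\cup W_{a-r},\,W_a\mid\emptyset)=\sum_{s=1}^r\Delta_{a-s,\,a}(F).
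$$
The terms $m_{c_a}(F)$ do not depend on $D$, so they contribute zero to \eqref{eq:inner}. The term $\Delta_{ba}(F)$ is present exactly when $D\subseteq\{c_a,c_{a+1},\dots,c_{b-1}\}$, and the value of $\rho$ on this set is $h(c_b)/h(c_a)$. By \eqref{eq:rho}, the sum over $D$ in \eqref{eq:inner} equals
\begin{equation}\label{eq:lin}
\sum_{a\ne b}\Delta_{ba}(F)\Bigl(\frac{h(c_b)}{h(c_a)}-1\Bigr).
\end{equation}

Let $K=W_1\cup\dots\cup W_\ell$. Applying \eqref{eq:chain} around the circuit in each of the two directions gives, for every $a$,
$$
\sum_{b\ne a}\Delta_{ba}(F)=\Delta(K\setminus W_a,\,W_a\mid\emptyset)=\sum_{b\ne a}\Delta_{ab}(F).
$$
It follows that $\sum_{a\ne b}\Delta_{ba}(F)\bigl(\log h(c_b)-\log h(c_a)\bigr)=0$. Subtracting this from \eqref{eq:lin} gives $A_C(F)$.
\end{proof}

\begin{example}
In Example~\ref{ex:fail}, the vector $q^*=(-\frac34,1,1)$ is balanced by $h=(1,\frac14,\frac12)$. The non-zero synergies on the circuit $(1,2,3)$ are $\Delta_{23}=\Delta_{31}=1$ and $\Delta_{21}=-1$. Expression \eqref{eq:lin} equals $-\frac12-\frac12+\frac34=-\frac14$, which is indeed the value of $2+3t$ at $t=-\frac34$. The negative sign is caused by agents $1$ and $2$ being substitutes in the presence of $3$.
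\end{example}

For a convex game, $A_C\ge0$. However, if $j\notin C$, the sum $Z^C_{q^*}[A_C]$ involves the weight $q_j^*$, which may be negative. The next lemma handles this. The idea behind it, that a new root can only take agents away from the existing roots, is familiar from the cycle-popping construction of Wilson (1996). We give a direct proof of the form we need.

\begin{lemma}\label{lem:dom}
In the setting of Lemma~\ref{lem:red}, let $C$ be a circuit with $j\notin C$. Let $g\ge0$ be a function on $\mathcal F_C$ that depends only on the teams $W_1,\dots,W_\ell$ and does not decrease when they are enlarged. Then $Z^C_{q^*}[g]\ge0$.
\end{lemma}

\begin{proof}
Let $z_g$ be the slope of $Z^C_q[g]$ as an affine function of $q_j$. We must show that $\lambda z_g\le Z^C_q[g]$. For every $x$,
\begin{equation}\label{eq:harm}
q_xh(x)+\sum_yw_{yx}\bigl(h(x)-h(y)\bigr)=\lambda\,\mathbf 1_{\{x=j\}}.
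\end{equation}
Take any $G\in\mathcal F_C$ in which the root $x$ of the team of $j$ is not in $C$. Multiply \eqref{eq:harm}, for this $x$, by $g(G)\wt^C_q(G)/q_x$, and sum over all such $G$. The right-hand sides add up to $\lambda z_g$.

On the left, read the term $q_xh(x)$ as leaving $x$ a root, and the term indexed by $y$ as making $x$ report to $y$. If $y$ is in the team of $x$, the result is a configuration with one circuit $C'$, lying in the component of $j$. This configuration arises once for each $x\in C'$, always with the same weight and the same teams $W_i$. The differences $h(x)-h(p(x))$ add up to zero around $C'$, so these terms cancel.

Each remaining term corresponds to a forest $F\in\mathcal F_C$ together with an agent $x\notin C$ on the reporting line of $j$. Given $F$, let $j=x_0,x_1,\dots,x_s$ be these agents in order, and put $h_i=h(x_i)$. Put $h_{s+1}=0$ if $x_s$ is a root, and $h_{s+1}=h(p(x_s))$ otherwise. Let $g_i$ be the value of $g$ on the forest obtained from $F$ by turning $x_i$ into a root. We have shown that
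$$
\lambda z_g=\sum_{F\in\mathcal F_C}\wt^C_q(F)\sum_{i=0}^s(h_i-h_{i+1})\,g_i .
$$
Turning $x_i$ into a root removes $\bar S^F(x_i)$ from the teams $W_1,\dots,W_\ell$, and these sets grow with $i$. Hence $g(F)\ge g_0\ge\dots\ge g_s\ge0$. Since $h_0=1$ and all $h_i\ge0$,
$$
\sum_{i=0}^s(h_i-h_{i+1})g_i=g_0-\sum_{i=1}^sh_i(g_{i-1}-g_i)-h_{s+1}g_s\le g(F).
$$
The weights $\wt^C_q(F)$ are non-negative, so $\lambda z_g\le Z^C_q[g]$.
\end{proof}

\begin{theorem}\label{th:prod}
Let $\Gamma$ be any finite weighted digraph and let $q\le q'$ be admissible. Then $\Prod_q(v)\ge\Prod_{q'}(v)$ in each of the following cases:
\begin{itemize}
\item[$(i)$] $v$ is $3$-monotone;
\item[$(ii)$] $v$ is convex, and every agent $j$ with $q_j<q'_j$ lies on all the circuits of $\Gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
By Remark~\ref{rem:red}, it suffices to show that every term of \eqref{eq:circ} is non-negative in the setting of Lemma~\ref{lem:red}. In both cases $v$ is convex, so $A_C\ge0$. If $j\in C$, then $\wt^C_{q^*}=\wt^C_q\ge0$, and the term of $C$ is non-negative. In case $(ii)$ there are no other circuits, even after the perturbation of Remark~\ref{rem:red}. In case $(i)$, each $\Delta_{ba}$ is non-decreasing in $W_1,\dots,W_\ell$, and so is $A_C$. Lemma~\ref{lem:dom} then covers the circuits with $j\notin C$.
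\end{proof}

\section{The effect of eliminating reporting relationships}

We return to organisations in which only the sources head teams. Call $\Gamma$ \emph{accessible} if every agent is a source or can be reached from a source along arcs. The indicator of the sources is then admissible. We write $\Coh(\mathcal S,\Gamma)$, $\Prod(v,\Gamma)$ and $AF(v,\Gamma)$ for the corresponding measures. With unit weights, the forest is uniform among the spanning forests of $\Gamma$ with the largest number of arcs.

\begin{theorem}\label{th:arcs}
Let $\Gamma$ be accessible and let $j$ be an agent who is not a source. Assume that $v$ is $3$-monotone, or that $v$ is convex and $j$ lies on all the circuits of $\Gamma$.
\begin{itemize}
\item[$(i)$] Independence effect: if $\Gamma^{-j}$ is obtained by deleting all the arcs into $j$, then
$$\Prod(v,\Gamma^{-j})\le\Prod(v,\Gamma).$$
\item[$(ii)$] Direct subordinate effect: suppose that $\Gamma$ has a single source $r$. Let $\Gamma'$ be obtained by lowering $w_{rj}$, possibly to zero, in such a way that every agent can still be reached from $r$. Then
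$$AF_r(v,\Gamma')\le AF_r(v,\Gamma).$$
\end{itemize}
Moreover, $\Coh(\mathcal S,\Gamma^{-j})\le\Coh(\mathcal S,\Gamma)$ for every family $\mathcal S$, with no assumption on the circuits.
\end{theorem}

\begin{proof}
Start from the indicator of the sources of $\Gamma$ and let the autonomy of $j$ tend to infinity. The law of the forest converges to the weighted law on the forests whose roots are $j$ and the sources. Such forests of positive weight exist, since $j$ can be turned into a root in any forest. The limit is the law associated with $\Gamma^{-j}$. Thus $(i)$ follows from Theorem~\ref{th:prod}, and the last assertion follows from Theorem~\ref{th:coh}.

For $(ii)$, consider the subdigraph on $N\setminus\{r\}$ with autonomies $q_x=w_{rx}$. Removing $r$ is a weight-preserving bijection from the spanning trees rooted at $r$ to the forests on $N\setminus\{r\}$. The teams of the resulting forest are the sets led by the immediate subordinates of $r$. Hence
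$$
AF_r(v,\Gamma)=v(N)-\Prod_q\bigl(v|_{N\setminus\{r\}}\bigr).
$$
Passing to $\Gamma'$ lowers $q_j$ and keeps $q$ admissible. The restricted game and the subdigraph inherit the hypotheses, so Theorem~\ref{th:prod} applies.
\end{proof}

In particular, suppose that a source of a circuit-free structure is placed under new supervisors, who may be its own subordinates. If the structure stays accessible, productivity does not fall for any convex game.

Part $(ii)$ should be compared with the direct subordinate reduction effect of Flores et al.\ (2025). Their result holds for superadditive games on circuit-free digraphs, and assumes that the supervisor is not a predecessor of another possible supervisor of $j$. A sole head is a predecessor of everyone. The next two examples show that, with circuits, superadditivity is not enough, and that $(ii)$ does not extend to every supervisor.

\begin{example}
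Take the circuit and the game of Example~\ref{ex:fail}. In what follows all weights are $1$, and the added agents do not affect the worth of any coalition. With two sources $4,5$ and arcs $(4,2)$, $(5,3)$, deleting $(2,1)$ raises productivity from $2/3$ to $3/4$. With a single source $0$ and arcs $(0,1)$, $(0,2)$, $(0,3)$, deleting $(0,1)$ raises $AF_0$ from $2/7$ to $1/3$.
\end{example}

\begin{example}
Let $N=\{0,1,2,3\}$, with arcs $(0,2)$, $(0,3)$, $(2,1)$, $(3,1)$, $(1,2)$, $(1,3)$ of weight $1$, and let $v=u_{\{1,3\}}$. The spanning trees are given by
$$
(p(1),p(2),p(3))\in\{(2,0,0),\ (2,0,1),\ (3,0,0),\ (3,1,0)\}.
$$
We have $m_1=1$ in the second tree and $m_1=0$ in the others. Deleting $(1,2)$ removes only the last tree. So agent $1$, who lies on a circuit, loses a possible subordinate, and yet $AF_1$ rises from $1/4$ to $1/3$.
\end{example}

\section{Conclusions}

On an arbitrary weighted digraph, more autonomy need not make the partition into teams stochastically finer. Even so, the probability of any intersection of events of the form ``these two agents work together'' is non-increasing in every autonomy, although a union of two such events can become more likely. This settles the monotonicity problem for the loop-erased partitioning of directed graphs. For $3$-monotone games, we have also determined how productivity reacts to autonomy, and how the leadership of a sole head reacts to its direct links, whatever the circuits of the organisation.

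Two questions remain open. The first is whether Theorem~\ref{th:prod} holds for every convex game on every digraph. The third-order condition is used only for the circuits that avoid the agent concerned, and we have neither a proof without it nor a convex counterexample. The second is whether Theorem~\ref{th:arcs}$(ii)$ holds for each head of an organisation with several sources.

\section*{References}
\small
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 2pt \parsep 0pt}
\item Avena, L., Driessen, J., Koperberg, T. (2024). Loop-erased partitioning via parametric spanning trees: monotonicities \& 1D-scaling. \emph{Stochastic Processes and their Applications} 176, 104436. arXiv:2103.14436.
\item Avena, L., Gaudilli\`ere, A. (2018). Two applications of random spanning forests. \emph{Journal of Theoretical Probability} 31, 1975--2004.
\item Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM Journal on Algebraic and Discrete Methods} 3, 319--329.
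\item Chateauneuf, A., Jaffray, J.-Y. (1989). Some characterizations of lower probabilities and other monotone capacities through the use of M\"obius inversion. \emph{Mathematical Social Sciences} 17, 263--283.
\item Demange, G. (2004). On group stability in hierarchies and networks. \emph{Journal of Political Economy} 112, 754--778.
\item Feder, T., Mihail, M. (1992). Balanced matroids. \emph{Proceedings of the 24th ACM Symposium on Theory of Computing}, 26--38.
\item Flores, R., Molina, E., Tejada, J. (2025). Measuring leadership and productivity in an organisational structure. arXiv:2508.00181.
\item Forman, R. (1993). Determinants of Laplacians on graphs. \emph{Topology} 32, 35--46.
\item Herings, P.J.J., van der Laan, G., Talman, A.J.J. (2008). The average tree solution for cycle-free graph games. \emph{Games and Economic Behavior} 62, 77--92.
\item Kenyon, R. (2011). Spanning forests and the vector bundle Laplacian. \emph{Annals of Probability} 39, 1983--2017.
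\item Le Jan, Y. (2025). Sampling biased spanning forests through marked vertices. arXiv:2504.21098 (version of July 2026).
\item Rey, L. (2024). The Doob transform and the tree behind the forest, with application to near-critical dimers. Preprint.
\item Wilson, D.B. (1996). Generating random spanning trees more quickly than the cover time. \emph{Proceedings of the 28th ACM Symposium on Theory of Computing}, 296--303.
\end{list}

\end{document}
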